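# Leveling a Thrust-Propelled Rigid Body Using Barometric Measurements Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barometer-aided attitude observers rely on an inertial measurement unit (IMU) and on persistent horizontal acceleration. A controller that levels the vehicle removes this acceleration, so their guarantees do not cover hover.

This paper treats the closed-loop problem for a drag-free rigid body of known mass and inertia, actuated by one thrust and three torques. With exact data, a barometer alone suffices to drive tilt, angular velocity and altitude error to zero from every initial state. A gyroscope, an accelerometer and a magnetometer together do not. Heading and horizontal motion are not regulated.

We then allow disturbances and sensor errors of size $\varepsilon$, small relative to a threshold set by the vehicle and a bound on its initial angular velocity. We determine the best ultimate accuracy over all causal controllers, up to constant factors. The barometer alone holds the tilt to order $\varepsilon^{1/2}$, and all four sensors together cannot improve this order. If the angular velocity must meet the same tolerance, the optimal barometer-only order depends on the mass distribution. It is $\varepsilon^{1/2}$ for a dynamically unbalanced body, $\varepsilon^{2/5}$ for a balanced body that is not flat, and $\varepsilon^{1/3}$ for a flat body normal to the thrust axis.

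## I. Introduction

Attitude estimators for small aerial vehicles usually integrate a gyroscope and correct it with known directions [3]. An accelerating vehicle cannot read the vertical from its accelerometer, so a further sensor, typically for velocity, is added [4].

Nyoba Tchonkeu, Berkane and Hamel [1], [2] showed that a barometer can take this role. Their observers combine altitude with an IMU and a magnetometer. They converge almost globally when the inertial specific force is persistently exciting, and locally when its horizontal part is. Both conditions fail at hover. Two questions follow. Can barometric information keep a vehicle level, although leveling destroys the excitation? Which of the other sensors are then needed?

Several lines of work reduce the sensing required for attitude. Observers based on scalar measurements [5], [6] retain the gyroscope, while gyroscope-free controllers such as [7] use measured vectors. An array of barometers can sense the vertical through the pressure gradient [8]. Extremum seeking for mechanical systems [9]–[11] uses a dither to obtain practical stability from a directly measured function of the configuration. Probing at an unobservable target is studied in general in [12]–[14], and for attitude control from optic flow in [15]. To our knowledge, these works give neither stabilization from a single altitude signal nor matching accuracy bounds for it.

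Our starting point is the observation in [1] that vertical acceleration depends on tilt. For a thrust-propelled vehicle, the body-frame specific force is a known input, and the torques drive the angular velocity. In principle, a model can therefore replace the IMU. The difficulty is that tilt affects altitude only at second order near hover, and spin about a vertical thrust axis does not affect it at all.

For a drag-free vehicle of known mass and inertia, we prove three results.

1. With exact data, a subset of the four sensors in [1] can level the vehicle from every initial state if and only if it contains the barometer (Theorem 1).
2. For small tilt and rate tolerances, the first no larger than the second, one explicit formula gives the largest perturbation that a barometer-only controller can withstand, up to constants (Theorem 2). The sufficiency part assumes a known bound on the initial rate and a perturbation below a threshold depending on that bound.
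3. The other three sensors do not improve the order of the tilt accuracy. One gyroscope axis removes the dependence of the rate accuracy on the mass distribution (Theorem 3).

The design has two stages. The first identifies the state and then steers it, as in [12], [13]. It uses an explicit input that is universal in the sense of Sussmann [16]. The second runs a Riccati observer, as in [1], [17], along a shrinking coning motion. The main new steps are the global observability proof, the scaling of the cone, and the indistinguishable motions that show this scaling to be optimal.

Section II fixes notation and Section III states the problem. Section IV gives the design, Section V the main theorems, and Section VI concludes. Proofs are in the appendices.

## II. Preliminary Material

Let $e_1,e_2,e_3$ be the canonical basis of $\mathbb R^3$, and let $u^\times v=u\times v$. For $u\in\mathbb R^3$, write $u_\perp=(u_1,u_2)$. The Jacobian of $f$ at $u$ is $\mathrm df(u)$. Set
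$$
S=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad c(\theta)=\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix}.
$$
A dot denotes $d/dt$ and a prime denotes $d/d\theta$. Thus $S^2=-I$ and $c'=Sc$.

Let $A(\theta)$ be continuous and bounded, with transition matrix $\Phi$, and let $C$ be constant. We use *uniform observability* of $(A,C)$ in the form
$$
\int_\theta^{\theta+2\pi}\Phi(s,\theta)^\top C^\top C\,\Phi(s,\theta)\,ds\ge w_0I\quad\text{for all }\theta\ge0, \tag{1}
$$
with $w_0>0$. Under (1), the solution of the Riccati equation
$$
P'=AP+PA^\top-PC^\top CP+I,\qquad P(0)=I, \tag{2}
$$
satisfies $p_-I\le P\le p_+I$. The positive constants $p_\pm$ depend only on $w_0$, the dimension, and bounds on $A$ and $C$ [18]. With $L=PC^\top$, solutions of $e'=(A-LC)e$ then satisfy
$$
(e^\top P^{-1}e)'=-|Ce|^2-|P^{-1}e|^2\le-|e|^2/p_+^2. \tag{3}
$$

## III. Problem Description

We use a North-East-Down frame and units in which $g=1$. The position $p$ of the center of mass, the attitude $R\in\mathrm{SO}(3)$ and the body angular velocity $\omega$ obey
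$$
\ddot p=e_3-TRe_3+d_p,\qquad \dot R=R\omega^\times,\qquad \dot\omega=f(\omega)+\alpha+d_\omega,
$$
where $f(\omega)=J^{-1}(J\omega\times\omega)$. The inputs are the specific thrust $T$ and the angular acceleration $\alpha$ produced by the torques. They are limited by
$$
|T-1|\le\ell,\qquad|\alpha|\le\ell, \tag{4}
$$
where $\ell\in(0,1)$ may be arbitrarily small. With $h=e_3^\top p$, $v=\dot h$ and the tilt $z=R^\top e_3$,
$$
\dot h=v,\qquad \dot v=1-Tz_3+e_3^\top d_p,\qquad \dot z=z\times\omega,\qquad \dot\omega=f(\omega)+\alpha+d_\omega. \tag{5}
$$
The objective is the state $(h,v,z,\omega)=(0,0,e_3,0)$.

The barometer, gyroscope, accelerometer and magnetometer read, respectively,
$$
y_b=h+n_b,\qquad y_\omega=\omega+n_\omega,\qquad y_a=-Te_3+R^\top d_p+n_a,\qquad y_m=R^\top m+n_m .
$$
Here $m$ is a known unit vector with $m\times e_3\ne0$. At *perturbation level* $\varepsilon$, each disturbance and each sensor error is an arbitrary measurable signal of norm at most $\varepsilon$.

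A *controller* is a causal map from the records of the sensors it reads to inputs satisfying (4). A *run* is a trajectory whose input is the controller's response to that trajectory's records. We require a run to exist for every initial state and admissible perturbation. A controller *meets the tolerance* $(\bar\rho,\bar\sigma)$ from an initial state if every run from that state satisfies
$$
\limsup_{t\to\infty}|z-e_3|\le\bar\rho,\qquad \limsup_{t\to\infty}|\omega|\le\bar\sigma .
$$

Scaling $J$ leaves $f$ unchanged, so we take $\operatorname{tr}J=1$ and $J\ge jI$ with $j>0$. Since $\omega^\top Jf(\omega)=0$, the quantity $(\omega^\top J\omega)^{1/2}$ grows at rate at most $\ell+\varepsilon$. Unless stated otherwise, the generic constant $K$ and the constants in $O(\cdot)$ depend only on $j$.

Two numbers describe the mass distribution:
$$
a=|Je_3\times e_3|,\qquad b=J_{11}+J_{22}-J_{33}.
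$$
The *unbalance* $a$ vanishes exactly when the thrust axis is a principal axis. The *thickness* $b$ is proportional to the second moment of the mass along that axis. Every physical body has $a,b\in[0,1]$, which we assume. Finally, define
$$
\Lambda(\rho,\sigma)=a\sigma^2+b\sigma\rho^{3/2}+\sigma^2\rho,\qquad \Psi(\rho,\sigma)=\min\{\rho^2,\Lambda(\rho,\sigma)\}. \tag{6}
$$

## IV. Proposed Observer and Controller Design

Both stages read only $y_b$. The capture stage brings the vehicle near a coning motion of fixed size. The coning stage then shrinks this motion under finite-dimensional feedback.

### A. Capture Stage

#### 1) Global observability

Choose distinct times $\tau_i\in(0,1)$ and vectors $E_i\in\{e_1,e_2,e_3\}$, $i\ge1$, so that the times assigned to each basis vector are dense in $(0,1)$. On $[0,1]$, apply
$$
T=1,\qquad \alpha(t)=\ell\sum_{i:\,\tau_i\le t}2^{-i}E_i. \tag{7}
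$$

**Lemma 1.** *For $\varepsilon=0$ and the input (7), the record of $h$ on $[0,1]$ determines $(h,v,z,\omega)(0)$ uniquely in $\mathbb R^2\times\mathbb S^2\times\mathbb R^3$.*

*Proof:* See Appendix A.

#### 2) Estimation and steering

Let $\Omega$ be a bound on $|\omega(0)|$, and let $(z^\circ,\omega^\circ)$ be a target with $|\omega^\circ|\le1$.

At $t=1$, select an initial state of the unperturbed model (5), with angular speed at most $\Omega$, whose altitude is closest to $y_b$ in $L^2(0,1)$. Keeping $T=1$, apply an open-loop torque that steers this model trajectory to the target. Appendix B constructs such a torque. Let $t_1$ be the arrival time, and let $\hat h,\hat v$ be the model's vertical states.

**Lemma 2.** *For all $\Omega,\delta_1>0$ there is $\varepsilon_0=\varepsilon_0(\Omega,\delta_1,J,\ell)>0$ such that, if $|\omega(0)|\le\Omega$ and $\varepsilon\le\varepsilon_0$, then at time $t_1$*
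$$
|z-z^\circ|+|\omega-\omega^\circ|+|h-\hat h|+|v-\hat v|\le\delta_1 .
$$
*If $\varepsilon=0$, one may take $\Omega=\infty$, and the error is zero.*

*Proof:* See Appendix B.

### B. Coning Stage

#### 1) Local model

Write $\zeta=z_\perp$ and $\omega=(w,r)$, where $r=\omega_3$ is the spin. On the hemisphere $z_3>0$,
$$
z_3=\sqrt{1-|\zeta|^2},\qquad q:=\dot\zeta=S(z_3w-r\zeta),\qquad w=(r\zeta-Sq)/z_3. \tag{8}
$$
Hence $X=(\zeta,q,r)$ is a system of coordinates. Define $k\in\mathbb R^2$ and the $2\times2$ matrices $M,N,D$ by
$$
f_\perp(w,r)=r^2k+rMw+f_\perp(w,0),\qquad N=I+SM,\qquad D=J_\perp/\det J_\perp,
$$
where $J_\perp$ is the upper left block of $J$. Then $I\le D\le KI$ and
$$
a/K\le|k|\le|f(e_3)|\le Ka,\qquad e_3^\top\mathrm df(e_3)=O(a),\qquad N=bD+O(a). \tag{9}
$$

To verify (9), suppose first that $a=0$. Rotate the body axes about $e_3$ so that $J$ is diagonal. Euler's equations give $f(e_3)=0$, $e_3^\top\mathrm df(e_3)=0$ and $N=b\operatorname{diag}(1/J_{22},1/J_{11})=bD$.

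In general, setting $J_{13}$ and $J_{23}$ to zero preserves $b$, $D$ and $J\ge jI$, and changes the coefficients of $f$ by $O(a)$. This gives the upper bounds. The lower bound follows from $|f(e_3)|\ge a$ and $e_3^\top Jf(e_3)=0$, since the latter implies $|f_3(e_3)|\le K|k|$.

Differentiating (8) gives
$$
\dot q=G(X)+S(z_3\alpha_\perp-\alpha_3\zeta)+O(\varepsilon),\qquad \dot r=F(X)+\alpha_3+O(\varepsilon), \tag{10}
$$
where $F(X)=f_3(w,r)$ and, with $\dot z_3=-\zeta^\top q/z_3$,
$$
\begin{aligned}
G&=r^2Sk-rNSq-r^2\zeta+G_0,\\
G_0&=r^2\big((z_3-1)Sk+N\zeta\big)+S\big(\dot z_3w+z_3f_\perp(w,0)-f_3(w,r)\zeta\big).
\end{aligned} \tag{11}
$$
The first three terms of $G$ are the channels through which spin acts on tilt. They correspond to the three terms of $\Lambda$.

#### 2) Reference motion

For a small $\kappa>0$, consider the convex set
$$
\mathcal D=\{(\rho,\sigma):\ 0\le\rho\le\sigma\le\kappa^2,\ \ \sigma\le\kappa\sqrt\rho,\ \ \sqrt a\,\sigma\le\rho\}.
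$$
It contains $(\kappa^2,\kappa^2)$. Choose $(\rho_\infty,\sigma_\infty)\in\mathcal D$ and set
$$
(\rho,\sigma)=e^{-\kappa\theta}(\kappa^2,\kappa^2)+(1-e^{-\kappa\theta})(\rho_\infty,\sigma_\infty),\qquad \dot\theta=\nu:=\sqrt\rho,\qquad\theta(t_1)=0. \tag{12}
$$
Then $\theta\to\infty$ as $t\to\infty$. Both $\rho$ and $\sigma$ are positive and nonincreasing, and the pair stays in $\mathcal D$. Write $\Lambda=\Lambda(\rho,\sigma)$, $\Lambda_\infty=\Lambda(\rho_\infty,\sigma_\infty)$ and $\lambda=\Lambda/\rho$.

The reference $X_*$ is
$$
\zeta_*=\rho\,c(\theta),\qquad q_*=\dot\zeta_*,\qquad r_*=-\sigma,
$$
with $z_{3*}=\sqrt{1-\rho^2}$. Its value at $\theta=0$ is the target of the capture stage. The scaled tracking error is
$$
x=(\xi,\eta,\mu)=\Big(\frac{\zeta-\zeta_*}{\lambda},\ \frac{q-q_*}{\lambda\nu},\ \frac{r-r_*}{\sigma}\Big).
$$

#### 3) Riccati observer and feedback

Define $\gamma=\gamma_0+\Gamma c$, where
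$$
\gamma_0=-\frac{2\sigma^2}{\Lambda}Sk,\qquad \Gamma=\frac{b\sigma\rho^{3/2}D+2\sigma^2\rho I}{\Lambda}.
$$
The negative reference spin makes the two terms of $\Gamma$ add. In blocks of sizes $1,1,2,2,1$, let
$$
A=\begin{bmatrix}0&1&0&0&0\\0&0&c^\top&0&0\\0&0&0&I&0\\0&0&0&0&\gamma\\0&0&0&0&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0&0&0\end{bmatrix}.
$$
Compute $L=PC^\top$ from (2), and split it into blocks $L_1,L_2,L_3$ with $1,1,5$ rows. With the innovation $\iota=(y_b-\hat h)/\lambda$, the observer is
$$
\begin{aligned}
\dot{\hat h}&=\hat v+\lambda\nu L_1\iota,\\
\dot{\hat v}&=1-Tz_{3*}+\Lambda(c^\top\hat\xi+L_2\iota),\\
\hat x'&=(\hat\eta,\ \gamma\hat\mu+u_\perp,\ u_3)+L_3\iota .
\end{aligned} \tag{13}
$$
It starts from $\hat x=0$ and the values $\hat h,\hat v$ supplied by the capture stage. The torque is determined by
$$
\begin{gathered}
u_\perp=-\hat\xi-2\hat\eta-\gamma\hat\mu,\qquad u_3=-\hat\mu,\\
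\alpha_3=\dot r_*-F(X_*)+\sigma\nu u_3,\\
S(z_{3*}\alpha_\perp-\alpha_3\zeta_*)=\dot q_*-G(X_*)+\Lambda u_\perp .
\end{gathered} \tag{14}
$$
We clip $\alpha$ at norm $\ell$. The clipping is inactive under the hypotheses of Lemma 4.

A separate loop holds the altitude, using the nested saturations of Teel [19]:
$$
\begin{gathered}
\dot h_f=v_f+2(y_b-h_f),\qquad \dot v_f=1-T+(y_b-h_f),\\
T=1+\operatorname{sat}_\kappa\big(v_f+\operatorname{sat}_{\kappa/4}(h_f+v_f)\big).
\end{gathered} \tag{15}
$$
Here $\operatorname{sat}_s$ clips to $[-s,s]$, and $(h_f,v_f)(t_1)$ is arbitrary.

#### 4) Observability and stability analysis

**Lemma 3.** *For $\kappa$ below a threshold depending only on $j$, and every $(\rho_\infty,\sigma_\infty)\in\mathcal D$, one has $\|A\|\le K$, and (1) holds with $w_0=1/K$.*

*Proof:* See Appendix C.

The scaled system thus remains uniformly observable however small the cone becomes. Define
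$$
\tilde\chi=\Big(\frac{h-\hat h}{\lambda},\ \frac{v-\hat v}{\lambda\nu},\ x-\hat x\Big),\qquad \chi=(x,\tilde\chi).
$$

**Lemma 4.** *There are $\kappa,\delta\in(0,1)$, depending only on $j$ and $\ell$, with the following property. Suppose that $z_3(t_1)>0$, $|\chi(t_1)|\le\delta$ and $\varepsilon\le\delta\Lambda_\infty$. Then, for $t\ge t_1$,*
$$
|\chi|\le K\big(e^{-\theta/K}|\chi(t_1)|+\varepsilon/\Lambda_\infty\big),\qquad |z-e_3|\le K\rho,\qquad|\omega|\le K\sigma .
$$
*Moreover, $\limsup(|h|+|v|)\le K\rho_\infty^2$. The ratio $\varepsilon/\Lambda_\infty$ is read as zero when $\varepsilon=0$.*

*Proof:* See Appendix D.

## V. Stabilization and Accuracy Results

### A. Exact Measurements

**Theorem 1.** *Let $\varepsilon=0$.*

*(i) A controller reading only the barometer achieves $(h,v,z,\omega)\to(0,0,e_3,0)$ from every initial state. Along each run, $|z-e_3|+|\omega|=O(t^{-2})$ with a run-dependent constant, and $R$ and $\dot p$ converge.*

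*(ii) No controller reading only the gyroscope, accelerometer and magnetometer achieves $z\to e_3$ from every initial state in a neighborhood of hover.*

*Proof:* See Appendix E.

### B. Optimal Accuracy With a Barometer Alone

**Theorem 2.** *There are $K_-,K_+,\sigma_0>0$, depending only on $j$ and $\ell$, and for each $\Omega>0$ there is $\varepsilon_0=\varepsilon_0(\Omega,J,\ell)>0$, such that the following hold whenever $0<\bar\rho\le\bar\sigma\le\sigma_0$.*

*(i) If $\varepsilon\le\min\{\varepsilon_0,K_-\Psi(\bar\rho,\bar\sigma)\}$, a controller reading only the barometer meets the tolerance $(\bar\rho,\bar\sigma)$ from every initial state with $|\omega(0)|\le\Omega$. It also achieves $\limsup(|h|+|v|)\le\bar\rho^2$.*

*(ii) If $\varepsilon\ge K_+\Psi(\bar\rho,\bar\sigma)$, no controller reading only the barometer meets this tolerance, even from a single initial state known in advance.*

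*Proof:* See Appendices E and G.

Since $\Lambda(\rho,\rho)/3\le\Psi(\rho,\rho)\le\Lambda(\rho,\rho)$ for $\rho\le1$, the best common tolerance $\bar\rho=\bar\sigma$ for small $\varepsilon$ is, up to constants,
$$
\min\big\{(\varepsilon/a)^{1/2},\ (\varepsilon/b)^{2/5},\ \varepsilon^{1/3}\big\}. \tag{16}
$$
A term with zero denominator is omitted. The constants do not depend on $a$ or $b$, so (16) also describes nearly balanced and nearly flat vehicles.

Also, $\Psi(\rho,\sqrt\rho)=\rho^2$. Every vehicle in the model can therefore hold its tilt to order $\varepsilon^{1/2}$ and its altitude to order $\varepsilon$, provided an angular velocity of order $\varepsilon^{1/4}$ is accepted.

### C. Comparison With the Full Sensor Suite

**Theorem 3.** *(i) If $0<5\bar\rho\le2|m\times e_3|$ and $\varepsilon\ge50\bar\rho^2$, then no controller reading all four sensors guarantees $\limsup|z-e_3|\le\bar\rho$, from any initial state.*

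*(ii) For controllers reading the barometer and the third component of the gyroscope, Theorem 2(i) holds with $\bar\rho^2$ in place of $\Psi$, possibly with smaller constants.*

*Proof:* See Appendices F and E, respectively.

The table lists the optimal orders for a fixed vehicle as $\varepsilon\to0$.

| Vehicle | Tilt, barometer alone | Tilt and rate, barometer alone | Tilt and rate, all four sensors |
|---|---|---|---|
| $a>0$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ |
| $a=0,\ b>0$ | $\varepsilon^{1/2}$ | $\varepsilon^{2/5}$ | $\varepsilon^{1/2}$ |
| $a=b=0$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/2}$ |

## VI. Conclusion

For a drag-free thrust-propelled body of known mass and inertia, the barometer is the only indispensable sensor among the four considered, and it is sufficient for leveling. No excitation has to be assumed, because the controller generates it. The function $\Psi$ describes the resulting trade-off between tilt and angular velocity, up to constants.

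The results are theoretical and the constants are not optimized. The measurement is continuous in time, the altitude excursion during capture is unconstrained, and $\varepsilon_0$ comes from a compactness argument. The impossibility statements concern the drag-free model, since modeled rotor drag makes the accelerometer informative [20]. Unknown inertia and a quantitative capture stage remain open.

## Appendix A: Proof of Lemma 1

Let $(z,\omega)$ and $(\check z,\check\omega)$ belong to two trajectories with the same altitude record. Their vertical states agree, and (5) gives $z_3=\check z_3$.

We use the following *jump rule*. If a smooth function $\mathcal H(z,\omega,\check z,\check\omega)$ vanishes along the pair on an open interval, then so does $(\partial_\omega\mathcal H+\partial_{\check\omega}\mathcal H)u$ for every $u\in\mathbb R^3$.

Indeed, (7) is a uniform limit of step functions, so it has one-sided limits, and its jump at $\tau_i$ is $\ell2^{-i}E_i$. Both one-sided time derivatives of $\mathcal H$ vanish at $\tau_i$. Their difference is $\ell2^{-i}(\partial_\omega\mathcal H+\partial_{\check\omega}\mathcal H)E_i$. Density and continuity give the rule.

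Differentiating $z_3=\check z_3$ gives
$$
z_1\omega_2-z_2\omega_1=\check z_1\check\omega_2-\check z_2\check\omega_1 .
$$
The jump rule yields $z_1=\check z_1$ and $z_2=\check z_2$. Thus $z=\check z$, and so $z\times(\check\omega-\omega)=0$. Write $\check\omega-\omega=sz$, with $s$ continuous. Differentiating the vanishing cross product gives
$$
(z\times\omega)\times(\check\omega-\omega)+z\times\big(f(\check\omega)-f(\omega)\big)=0.
$$
Since $f$ is quadratic, $\mathrm df(\check\omega)-\mathrm df(\omega)=s\,\mathrm df(z)$. If $s\ne0$ on an open interval, the jump rule therefore gives, on that interval,
$$
z\times\big(\mathrm df(z)u-z\times u\big)=0\quad\text{for all }u. \tag{17}
$$

Taking $u=z$ shows that $f(z)$ is parallel to $z$. As $z^\top Jf(z)=0$, we obtain $f(z)=0$, so $z$ is an eigenvector of $J$. Complete it to a right-handed orthonormal eigenbasis $(u_1,u_2,z)$ with eigenvalues $J_1,J_2,J_3$. Then
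$$
\mathrm df(z)u_1-z\times u_1=\frac{J_3-J_1-J_2}{J_2}\,u_2 .
$$
Hence (17) forces $J_3=J_1+J_2$. This eigenvalue is the largest and is simple, so $z$ takes at most two values and is constant on the interval.

It follows that $z\times\omega=0$ there. The jump rule gives $z\times u=0$ for all $u$, which is impossible. Hence $s\equiv0$. ∎

## Appendix B: Proof of Lemma 2

In this appendix, constants may depend on $\Omega$, $J$ and $\ell$, and we take $\varepsilon\le1$.

*Estimation.* The unperturbed altitude is $h_0+v_0t+\Theta(z_0,\omega_0)(t)$, with $\Theta$ continuous into $L^2(0,1)$. Let $\Pi$ be the orthogonal projection onto the complement of the affine functions. By Lemma 1, $\Pi\Theta$ is injective on the compact set $\mathbb S^2\times\{|\omega_0|\le\Omega\}$. Its inverse is therefore uniformly continuous. A best fit exists because $(h_0,v_0)$ enter linearly and the other variables range over a compact set.

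By Gronwall's inequality, $y_b$ is within $O(\varepsilon)$ of the unperturbed altitude from the true initial state. So is the best fit. Applying $\Pi$ shows that the error in $(z_0,\omega_0)$ tends to zero uniformly as $\varepsilon\to0$. The same then follows for $(h_0,v_0)$. For exact data, Lemma 1 identifies the state without any bound $\Omega$.

*Steering.* Apply three maneuvers to the model.

1. The input $\alpha=-\ell\omega/|\omega|$ decreases $(\omega^\top J\omega)^{1/2}$ at rate at least $\ell\sqrt j$, and so reaches rest in finite time.
2. A rotation $\omega=\dot\varphi\,u$ about a fixed body axis joins any two tilts from rest to rest. It requires $\alpha=\ddot\varphi\,u-\dot\varphi^2f(u)$, which satisfies (4) if the rotation is slow enough.
3. If $(z,\omega,\alpha)(t)$ solves the unperturbed rotational equations, so does $(z,-\omega,\alpha)(-t)$. Reversing the braking maneuver from $(z^\circ,-\omega^\circ)$ thus leads from a state of rest to the target.

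The total duration and the angular velocities are uniformly bounded. A second application of Gronwall's inequality bounds the error at $t_1$ by a constant times the sum of $\varepsilon$ and the initial estimation error. ∎

## Appendix C: Proof of Lemma 3

The matrix $\Gamma$ is symmetric. By (9) and $I\le D\le KI$,
$$
1/K\le|\gamma_0|+\|\Gamma\|\le K. \tag{18}
$$
In particular, $\|A\|\le K$. By (12), the logarithmic derivatives of $\rho,\sigma,\Lambda$ with respect to $\theta$ are $O(\kappa)$. Hence $\gamma_0'$ and $\Gamma'$ are $O(\kappa)$.

First freeze $\gamma_0$ and $\Gamma$. Consider a solution of the linear system with matrix $A$ whose output vanishes on a window of length $2\pi$. Its first two components vanish, $\mu$ is constant, and $c^\top\xi=0$, where
$$
\xi=\xi_0+\xi_1\theta+\tfrac12\mu\gamma_0\theta^2-\mu\Gamma c .
$$
The functions $\theta^i\cos\theta$ and $\theta^i\sin\theta$ for $i=0,1,2$, together with $1,\cos2\theta,\sin2\theta$, are linearly independent on every interval. Thus $\xi_0=\xi_1=0$, $\mu\gamma_0=0$ and $\mu c^\top\Gamma c\equiv0$. Symmetry gives $\mu\Gamma=0$, and (18) gives $\mu=0$. The solution is zero.

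The frozen Gramian is therefore positive definite. It depends continuously on the initial phase modulo $2\pi$ and on $(\gamma_0,\Gamma)$, which range over a compact set. Its least eigenvalue is thus at least $1/K$.

On each window, the actual $A$ differs from its frozen version by $O(\kappa)$. The Gramians then differ by $O(\kappa)$, which proves the claim. ∎

## Appendix D: Proof of Lemma 4

Besides Lemma 3, we use only the following properties of the scales:
$$
\rho\le\sigma\le\kappa\nu,\qquad\nu\le\kappa,\qquad a\sigma^2+b\sigma\rho^{3/2}+\sigma^2\rho\le\Lambda\le3\rho^2, \tag{19}
$$
together with $\Lambda=\lambda\nu^2\ge\Lambda_\infty$ and the fact that the logarithmic derivatives of $\rho,\sigma,\Lambda$ are $O(\kappa)$. All constants below are independent of $\kappa$.

*Step 1: Sizes.* Suppose $|\chi|\le1$. Then $u=O(1)$. On the segment from $X_*$ to $X$,
$$
\zeta=\rho\big(c+O(|x|)\big),\qquad q=\rho^{3/2}\big(Sc+O(\kappa+|x|)\big),\qquad r=-\sigma\big(1+O(|x|)\big). \tag{20}
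$$
In particular, $z_3$ stays near $1$ for small $\kappa$. By (8), $w=O(\rho^{3/2})$ and $\partial_rw=O(\rho)$.

Both $G$ and $F$ are quadratic forms in $(q,r)=O(\sigma)$, with coefficients smooth in $\zeta$. Their values and $\zeta$-derivatives are thus $O(\sigma^2)$, and their $(q,r)$-derivatives are $O(\sigma)$. Also $\dot q_*=O(\rho^2)$ and $\dot r_*=O(\sigma\nu)$. From (14) and (19),
$$
|\alpha|\le K\kappa\rho. \tag{21}
$$
For small $\kappa$, no clipping occurs and (4) holds.

*Step 2: Error dynamics.* By (9), $\partial_rF=O(a\sigma+\sigma\rho)$. Differentiating $G_0$ in (11) term by term then gives
$$
\sigma|\partial_rG_0|\le K\big((a+b)\sigma^2\rho+\sigma\rho^{5/2}\big)\le K\kappa\Lambda .
$$
The last inequality uses $\rho\le\kappa^2$, $\sigma\le\kappa\sqrt\rho$ and $\rho^{3/2}\le\kappa\sigma$ for the three terms, respectively. Next, (9), (20) and $a\sigma\rho^{3/2}\le\kappa\Lambda$ give
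$$
\sigma\,\partial_rG=\sigma(2rSk-NSq-2r\zeta)+O(\kappa\Lambda)=\Lambda\big(\gamma+O(\kappa+|x|)\big).
$$
The changes in $\zeta$ and $q$ contribute at most $K(\sigma^2\lambda+\sigma\lambda\nu)|x|\le K\kappa\Lambda|x|$ to $G(X)-G(X_*)$. Integrating along the segment,
$$
\frac{G(X)-G(X_*)}{\Lambda}=\gamma\mu+O\big((\kappa+|x|)|x|\big).
$$
Similarly, $F(X)-F(X_*)=O(\sigma^2|x|)=O(\kappa\sigma\nu|x|)$. By (21), the input mismatch between (10) and (14) is
$$
S\big((z_3-z_{3*})\alpha_\perp-\alpha_3(\zeta-\zeta_*)\big)=O(\kappa\Lambda|x|).
$$
Finally, $|T-1|\le\kappa$ and $\lambda^2\le3\Lambda$ give
$$
T(z_{3*}-z_3)=T\,\frac{2\Lambda c^\top\xi+\lambda^2|\xi|^2}{z_{3*}+z_3}=\Lambda\Big(c^\top\xi+O\big((\kappa+|x|)|x|\big)\Big).
$$

Differentiating the scale factors contributes $O(\kappa|\chi|)$. The perturbations enter divided by $\Lambda$, $\lambda$ or $\sigma\nu$, each of which is at least $\Lambda/3$. Put $\mathcal R=(\kappa+|\chi|)|\chi|+\varepsilon/\Lambda$. Equations (5), (10), (13) and (14) become
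$$
x'=Hx+O(|\tilde\chi|)+O(\mathcal R),\qquad \tilde\chi'=(A-LC)\tilde\chi+O(\mathcal R),
$$
where $H(\xi,\eta,\mu)=(\eta,-\xi-2\eta,-\mu)$ is Hurwitz.

*Step 3: Stability.* Let $H^\top P_0+P_0H=-2I$, and set $V=x^\top P_0x+K_2\tilde\chi^\top P^{-1}\tilde\chi$. By Lemma 3 and (3), for a large $K_2$ depending only on $j$,
$$
|\chi|^2/K\le V\le K|\chi|^2,\qquad V'\le-|\chi|^2+K|\chi|\mathcal R .
$$
For small $\kappa$ and $|\chi|\le\kappa$, this gives
$$
V'\le-V/K+K(\varepsilon/\Lambda_\infty)^2 .
$$
The claimed bound on $\chi$ follows up to the first time at which $|\chi|=\kappa$. If $\delta$ is small enough, that bound stays below $\kappa/2$, so no such time exists. The bounds on $z$ and $\omega$ follow from Step 1.

*Step 4: Altitude.* Write $\dot v=1-T+d_0$, where $d_0=T(1-z_3)+e_3^\top d_p$. Since $\varepsilon\le3\rho_\infty^2$, we have $|d_0|+|n_b|\le K\rho^2$. The error $(h-h_f,v-v_f)$ obeys a fixed stable linear system driven by $d_0$ and $n_b$. Its upper limit is therefore at most $K\rho_\infty^2\le K\kappa^4$.

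For small $\kappa$, each of $|d_0|$, $|h-h_f|$ and $|v-v_f|$ is eventually at most $\kappa/32$. From then on, $|v|$ decreases at rate at least $3\kappa/16$ whenever $|v|\ge\kappa/2$. Eventually $|v|\le\kappa/2$, and the outer saturation in (15) is inactive. Then
$$
\tfrac{d}{dt}(h+v)=-\operatorname{sat}_{\kappa/4}(h_f+v_f)+(v-v_f)+d_0 .
$$
Thus $|h+v|$ decreases at rate at least $\kappa/16$ whenever $|h+v|\ge3\kappa/16$, and the inner saturation also becomes inactive. From that time,
$$
\ddot h+2\dot h+h=d_0+(h-h_f)+2(v-v_f),
$$
which gives $\limsup(|h|+|v|)\le K\rho_\infty^2$. ∎

## Appendix E: Proofs of Theorems 1, 2(i) and 3(ii)

*Theorem 1(i).* Use $\Omega=\infty$ and $\rho_\infty=\sigma_\infty=0$. Lemma 2 gives $\chi(t_1)=0$, so Lemma 4 applies. Here $\sigma=\rho$ and $\dot\rho=-\kappa\rho^{3/2}$, whence
$$
\rho(t)=\big(\kappa^{-1}+\kappa(t-t_1)/2\big)^{-2}.
$$
This proves the convergence and its rate. Both $\omega$ and the horizontal acceleration are integrable, so $R$ and $\dot p$ converge.

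*Theorem 1(ii).* Take a run starting at hover, and let $Q\ne I$ be an arbitrarily small rotation about $m$. Replacing $R(t)$ by $QR(t)$, with the same $\omega$ and inputs, preserves $y_\omega$, $y_a$ and $y_m$. It therefore gives another run. The condition $z\to e_3$ is equivalent to $Re_3\to e_3$. If it holds for the first run, then $QRe_3\to Qe_3\ne e_3$ for the second.

*Theorem 2(i).* Take $\sigma_0\le\kappa^2$. Let $K_1\ge1$ be at least the constant $K$ of Lemma 4, and set
$$
\rho_\infty=\bar\rho/K_1,\qquad\sigma_\infty=\min\{\bar\sigma/K_1,\ \kappa\sqrt{\rho_\infty},\ \rho_\infty/\sqrt a\}.
$$
Each entry of the minimum is at least $\rho_\infty$, so the pair lies in $\mathcal D$. According to which entry attains the minimum, $\Lambda_\infty$ is at least $K_1^{-3}\Lambda(\bar\rho,\bar\sigma)$, $\kappa^2\rho_\infty^2$ or $\rho_\infty^2$. In every case,
$$
\Lambda_\infty\ge\kappa^2K_1^{-3}\Psi(\bar\rho,\bar\sigma).
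$$
The choice $K_-=\delta\kappa^2K_1^{-3}$ thus ensures $\varepsilon\le\delta\Lambda_\infty$.

At $\theta=0$ we have $\nu=\kappa$, $\sigma=\kappa^2$ and $\lambda\ge\kappa^4$, whatever the tolerance. Hence a capture accuracy $\delta_1$ depending only on $j$ and $\ell$ ensures $z_3(t_1)>0$ and $|\chi(t_1)|\le\delta$. Lemma 2 supplies $\varepsilon_0$, and Lemma 4 gives the conclusion.

*Theorem 3(ii).* Take $\rho_\infty=\sigma_\infty=\bar\rho/K_1$, so that $\sigma\equiv\rho$. Replace $\Lambda$ by $3\rho^2$ throughout Section IV-B. Append to $C$ the row selecting $\mu$, and append to $\iota$ the component
$$
(y_{\omega,3}-r_*)/\sigma-\hat\mu=\mu-\hat\mu+O(\varepsilon/\Lambda).
$$
In Appendix C, a zero output now gives $\mu=0$ directly, so the lower bound in (18) is not needed. The upper bound in (18) and all the scale properties used in Appendix D still hold. Lemmas 3 and 4 therefore remain valid, with $\Lambda_\infty=3\bar\rho^2/K_1^2$. The proof ends as above. ∎

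## Appendix F: Proof of Theorem 3(i)

Suppose that a controller gives the guarantee, and take an unperturbed run. For some $t_0$,
$$
|Re_3-e_3|=|z-e_3|\le2\bar\rho\quad\text{for } t\ge t_0 .
$$
We construct a second run with the same records.

Let $Q=\exp(\phi\,m^\times)$, so that $|Qe_3-e_3|=2|m\times e_3|\sin(\phi/2)$ for $\phi\in[0,\pi]$. Choose $\phi_1$ for which this equals $5\bar\rho$. Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $\phi_1$ on $[1,\infty)$. For a small $\beta>0$, set
$$
\phi(t)=\varphi\Big(\beta\ln\frac{1+t}{1+t_0}\Big),\qquad\check R=QR,\qquad\check\omega=\omega+\dot\phi\,R^\top m .
$$
Then $\dot{\check R}=\check R\check\omega^\times$ and $\check R^\top m=R^\top m$. With the original inputs, this motion requires a disturbance satisfying
$$
|d_\omega|\le|\ddot\phi|+K|\dot\phi|\big(|\omega|+|\dot\phi|\big).
$$
The speed $|\omega|$ grows at most linearly, while $(1+t)|\dot\phi|$ and $|\ddot\phi|$ tend to zero uniformly with $\beta$. For small $\beta$, both $d_\omega$ and $n_\omega:=-\dot\phi R^\top m$ have norm at most $\varepsilon$.

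For $t\ge t_0$ we have $|\check z-e_3|\le7\bar\rho$. Since $1-z_3=|z-e_3|^2/2$, the disturbance $d_p:=T(\check z_3-z_3)e_3$ has norm at most $50\bar\rho^2\le\varepsilon$. It makes the two altitudes equal. The choice $n_a=-\check R^\top d_p$ makes the accelerometer records equal.

All four records now coincide, so the second trajectory is a run from the same initial state. It eventually satisfies $|\check z-e_3|\ge3\bar\rho$, a contradiction. ∎

## Appendix G: Proof of Theorem 2(ii)

In this appendix, write $\rho=\bar\rho$, $\sigma=\bar\sigma$, $\nu=\sqrt\rho$ and $\Lambda=\Lambda(\rho,\sigma)$. Let $\beta\in(0,1)$ be a small constant depending only on $j$, and take $\sigma_0$ small.

If $\Lambda\ge\beta^2\rho^2$, then $\Psi\ge\beta^2\rho^2$. The claim follows from Theorem 3(i), applied with $m=e_1$, once $K_+\ge50/\beta^2$. We may therefore assume
$$
\Psi=\Lambda<\beta^2\rho^2,\qquad\text{which implies}\quad\sigma\le\beta\nu .
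$$

Suppose that a controller meets the tolerance. Take an unperturbed run, with $|z-e_3|\le2\rho$ and $|\omega|\le2\sigma$ for $t\ge t_0$. We add a spin that the barometer cannot detect.

*Construction.* Let $s(t)$ be smooth, vanish for $t\le t_0$, and increase to $4\sigma$ in finite time, with $|\dot s|\le\Lambda$. Let the second motion agree with the first up to $t_0$. Afterwards, define it by $\dot{\check z}=\check z\times\check\omega$ and
$$
\check\omega=(w+\varpi,\ r+s),\qquad\varpi=-sMS\zeta+\nu S\Delta,\qquad\Delta=\check z_\perp-\zeta .
$$
This differential equation on $\mathbb S^2$ has a global solution.

*The tilts stay close.* Using (8) and $SM=N-I$,
$$
\dot\Delta=-\nu\Delta-sNS\zeta+S\big((\check z_3-1)\varpi+(\check z_3-z_3)w-(r+s)\Delta\big). \tag{22}
$$
As long as $|\Delta|\le\rho$, we have $\check z_3-1=O(\rho^2)$ and $\check z_3-z_3=O(\rho|\Delta|)$. Put $B=(a+b)\sigma\rho+\sigma\rho^3$. Then (9) and (22) give
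$$
|\dot\Delta+\nu\Delta|\le KB+K(\rho^2\nu+\sigma)|\Delta|\le KB+\tfrac12\nu|\Delta|
$$
for small $\beta$ and $\sigma_0$. As $\Delta(t_0)=0$, it follows that $|\Delta|\le KB/\nu$ and $|\dot\Delta|\le KB$.

Since $\rho\le\sigma\le1$, we have $\nu B\le\Lambda$. Hence
$$
|\Delta|\le K\Lambda/\rho\le K\beta^2\rho\le\rho/2
$$
for small $\beta$. The estimates therefore hold for all $t\ge t_0$, and
$$
\check z_3-z_3=O(\Lambda),\qquad\nu\dot\Delta=O(\Lambda),\qquad\varpi=O(\sigma\rho). \tag{23}
$$

*The required disturbances are small.* By (8) and (23),
$$
\dot\varpi=-\dot sMS\zeta+sM(z_3w-r\zeta)+\nu S\dot\Delta=sMw+O(\Lambda).
$$
Since $f$ is quadratic, (9) and (23) also give
$$
\begin{aligned}
f(\check\omega)-f(\omega)&=s\,\mathrm df(e_3)\omega+s^2f(e_3)+O(\sigma|\varpi|)\\
&=(sMw,0)+O(a\sigma^2+\sigma^2\rho).
\end{aligned}
$$
The second motion therefore solves (5), with the same inputs and the same altitude, under the disturbances
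$$
d_\omega=(\dot\varpi,\dot s)-f(\check\omega)+f(\omega)=O(\Lambda),\qquad d_p=T(\check z_3-z_3)e_3=O(\Lambda).
$$
For large $K_+$ these are admissible, so the second motion is a run from the same initial state. It eventually satisfies $|\check\omega|\ge|r+s|\ge2\sigma$, a contradiction. ∎
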